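# Optimal Private Distributed Learning with Non-Convex Margin Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private ADMM trains a linear classifier across $N$ agents who hold $n$ records each in dimension $d$. Its guarantees rely on a convex loss. We determine, up to logarithmic factors, the best accuracy of any private protocol when the loss is an arbitrary Lipschitz function of the margin. First, an agent can publish one synthetic dataset that preserves every such loss at every classifier, with error $\tilde O(d^{1/4}/\sqrt{n\epsilon})$. This is the minimax rate for private data release in the max-sliced Wasserstein distance. Any solver can then run for any number of iterations at no further privacy cost. Second, for $N\ge2$ agents with unlimited interaction, the minimax excess empirical risk is
$$\tilde\Theta\Big(\min\Big\{\frac{d^{1/4}}{\sqrt{n\epsilon}},\frac1{(n\epsilon)^{1/3}}\Big\}+\frac{\sqrt d}{n\epsilon\sqrt N}\Big),$$
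capped at a constant, provided that $d$ and $n\epsilon$ are at least polylogarithmic. The last term is the rate for convex losses. The first term does not decrease with $N$, and the ramp loss already forces it once $N$ is polylogarithmic. When $n\epsilon\ge d^{3/2}$, one broadcast per agent is therefore optimal among all protocols.

## 1 Introduction

Data holders who want a common classifier, but cannot pool their records, often exchange models through the Alternating Direction Method of Multipliers (ADMM). These messages leak information, so private versions of ADMM perturb them to satisfy differential privacy (DP) [2, 3]. Ding, Wang, Liang, Bi and Pan [1] addressed two weaknesses of this approach: privacy depended on exact local solutions, and every iteration consumed privacy budget. Their analysis concerns convex losses of the margin $y\theta^Tx$, and they leave non-convex losses to future work. We ask what accuracy is possible for such losses, by ADMM or by any other protocol.

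Earlier methods fall into two groups. The first group privatizes the steps of an iterative method. For convex losses, the optimal privacy cost without a trusted curator is $\tilde\Theta(\sqrt d/(n\epsilon\sqrt N))$ [4, 5]. For non-convex losses, these methods give stationary points, or global guarantees under conditions such as the Polyak–Łojasiewicz inequality [6]. A trusted curator needs no such condition, since the exponential mechanism [7] gives excess risk $\tilde O(d/(Nn\epsilon))$ for every Lipschitz loss.

The second group privatizes the objective once [8], or releases synthetic data. Private multiplicative weights [9, 10], applied to a net of margin losses, has error $\tilde O(d^{3/4}/\sqrt{n\epsilon})$ for a fixed loss. The small-database mechanism [11], combined with a dimension-free sampling bound, gives $\tilde O((d/(n\epsilon))^{1/3})$. Both bounds are vacuous for $n\epsilon<d$. Preserving all Lipschitz functions costs about $(n\epsilon)^{-1/d}$ [12]. Recent results for the sliced Wasserstein distance [13, 14] control the error in an average direction, whereas optimization needs the worst direction.

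The contributions of this paper are the following.

- **An optimal one-time release.** One synthetic dataset preserves all Lipschitz margin losses with error $\tilde O(d^{1/4}/\sqrt{n\epsilon})$, and this rate is optimal. Constant accuracy needs only $\tilde O(\sqrt d/\epsilon)$ records, as for releasing the mean.
- **A lower bound for all protocols.** For $n\epsilon\ge d^{3/2}$, minimizing one known non-convex loss across two or more agents is as hard as releasing all losses. Neither extra rounds nor polynomially many extra agents help.
- **The rate in high dimension.** For $n\epsilon<d^{3/2}$, we give an improved protocol and a matching lower bound.

The closest earlier lower bounds are those of McGregor et al. [15] for two-party private inner products, and of Dagan and Feldman [16] for non-interactive local protocols.

Several ingredients come from earlier work. The release combines multiplicative weights [9, 10] with Gaussian PAC-Bayes priors [17] and PAC-Bayes chaining [18]. Random projection is a standard tool for private linear classifiers [19]. Our hard instances hide a direction as in [20], use a periodic signal as in continuous LWE [21], and group records as in fingerprinting lower bounds [22]. The main new step in the lower bound is an isoperimetric argument showing that approximate DP keeps the posterior density of a group's center bounded.

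The results are information-theoretic: our algorithms take exponential time, and we do not optimize logarithmic factors. Section 2 gives the model and the main result. Section 3 presents the release, and Section 4 its improvement for learning in high dimension. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Problem Formulation and Preliminaries

Let $\mathbb B^d$ be the Euclidean unit ball. A margin loss depends on a labelled example only through the product of its label and feature vector. We call that product a *record* $x\in\mathbb B^d$. Agent $i$ holds a dataset $D_i$ of $n$ records, with empirical measure $\mu_{D_i}$. For a 1-Lipschitz loss $\ell$, the goal is to minimize
$$F(\theta)=\frac1N\sum_{i=1}^NF_i(\theta),\qquad F_i(\theta)=\frac1n\sum_{x\in D_i}\ell(\langle\theta,x\rangle),\qquad\theta\in\mathbb B^d .$$
The excess risk of $\hat\theta$ is $F(\hat\theta)-\min F$. The max-sliced Wasserstein distance is
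$$W(\mu,\nu)=\sup_{\theta\in\mathbb B^d}\ \sup_{\ell\ \text{1-Lipschitz}}\ \int\ell(\langle\theta,x\rangle)\,d(\mu-\nu)(x).$$
We write $\mu(h)=\int h\,d\mu$. The letters $c,C$ denote positive absolute constants. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(Nnd/\delta)$.

### 2.1 Protocols

Agents have independent private coins and take turns posting finite bit strings. The transcript so far determines who speaks next, and silence counts as a message. The last message is the output $\hat\theta\in\mathbb B^d$. Rounds, message lengths and local computation are unrestricted. The transcript $\Pi$ satisfies
$$\Pr[\Pi=o\mid D_1,\dots,D_N]=\prod_{i=1}^NA_i(o,D_i),\tag{1}$$
where $A_i$ is the product of the probabilities of agent $i$'s messages.

This model covers digital implementations of ADMM on any graph, including event-triggered ones. Conversely, a posted message can be relayed through any connected graph. Our algorithms send real numbers rounded finely enough to change the error by at most $1/n$.

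### 2.2 Differential Privacy

**Definition 1.** A protocol is $(\epsilon,\delta)$-DP if $\Pr[\Pi\in S\mid D]\le e^\epsilon\Pr[\Pi\in S\mid D']+\delta$ for all sets $S$ and all inputs $D,D'$ that differ in one record of one agent. It is $\rho$-zCDP if, for all such inputs and all $\tau>1$, the order-$\tau$ Rényi divergence between the two laws is at most $\rho\tau$.

As in [1], the adversary sees every message.

**Lemma 1 ([23]).** The zCDP parameter adds under adaptive composition. An $\epsilon$-DP mechanism is $\epsilon^2/2$-zCDP. Adding $\mathcal N(0,\sigma^2I)$ to a query of Euclidean sensitivity $S$ is $S^2/(2\sigma^2)$-zCDP. For $\epsilon\le1$ and $\delta\le1/e$, zCDP with $\rho=\epsilon^2/(16\ln(1/\delta))$ implies $(\epsilon,\delta)$-DP.

### 2.3 Main Result

Define
$$\mathcal E=\sup_\ell\ \inf_{\text{protocols}}\ \sup_{D_1,\dots,D_N}\mathbb E\big[F(\hat\theta)-\min F\big],\qquad\mathcal R=\inf_{\hat\nu}\ \sup_D\ \mathbb E\,W(\mu_D,\hat\nu).$$
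The first infimum is over $(\epsilon,\delta)$-DP protocols. The second is over $(\epsilon,\delta)$-DP mechanisms by which one agent posts a description of a probability measure. Put
$$\Lambda=\ln(Nnd),\qquad p=\min\{d,\lfloor(n\epsilon)^{2/3}\rfloor\}.$$
The lower bounds assume, for a large absolute constant $C_*$, that
$$N\ge2,\qquad0<\epsilon\le1,\qquad0<\delta\le(Nnd)^{-3},\qquad\min\{d,n\epsilon\}\ge C_*\Lambda^{10}.\tag{A}$$

**Theorem 1.** Under (A),
$$\mathcal E=\tilde\Theta\Big(\min\Big\{1,\ \frac{p^{1/4}}{\sqrt{n\epsilon}}+\frac{\sqrt d}{n\epsilon\sqrt N}\Big\}\Big),\qquad\mathcal R=\tilde\Theta\Big(\min\Big\{1,\frac{d^{1/4}}{\sqrt{n\epsilon}}\Big\}\Big).$$

The upper bounds follow from Theorems 2–4, Corollary 1 and Lemma 1. The lower bounds are Theorems 5–7.

## 3 Private Learning from One Broadcast

Privately selecting a classifier on which a synthetic dataset is wrong ordinarily costs a factor $d$. We avoid that factor by splitting each loss into scales. The part at scale $\gamma$ has amplitude $O(\gamma)$ and can be described with $O(\gamma^{-2})$ nats relative to a fixed prior. Multiplicative weights pays the amplitude times the square root of the description length, so all scales cost the same.

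Let $\gamma_j=2^{-j}$. Let $\mathcal L_j$ consist of the continuous functions that vanish at $0$, have slope $1$ or $-1$ on each cell of the $\gamma_j$-grid of $[-1,1]$, and are constant on either side of that interval. Then $|\mathcal L_j|=2^{2/\gamma_j}$. Set $\mathcal L_{-1}=\{0\}$.

The prior $\pi_j$ draws three independent objects:

- a vector $g\sim\mathcal N(0,\gamma_j^2I_d)$;
- a uniform sign;
- a uniform pair $(\ell',\ell'')\in\mathcal L_j\times\mathcal L_{j-1}$ among those with $\|\ell'-\ell''\|_\infty\le3\gamma_j$.

We identify the draw with the test function
$$h(x)=\pm\frac1{5\gamma_j}\Big[\ell'(\langle g,x\rangle)-\mathbb E_{G\sim\mathcal N(0,I_d)}\,\ell''(\langle g+\sqrt3\gamma_jG,x\rangle)\Big].$$
Since $3+\sqrt3<5$, we have $|h|\le1$ on $\mathbb B^d$. With $B_j=4/\gamma_j^2$, define the seminorm
$$\|\mu-\nu\|_j=\sup\big\{|\mathbb E_{h\sim Q}(\mu-\nu)(h)|:\ \mathrm{KL}(Q\|\pi_j)\le B_j\big\}.$$

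> **Algorithm 1: Release of all margin losses**
>
> **Input:** a dataset $D$ of $n$ records and a budget $0<\rho\le1$.
>
> 1. Round the records to a fixed $1/n$-net $\mathcal X\subset\mathbb B^d$ with $\ln|\mathcal X|\le H:=d\ln(3n)$. Call the resulting empirical measure $\mu$. Set $K=\lceil\log_2n\rceil$ and $\rho'=\rho/(K+1)$.
> 2. For $j=0,\dots,K$:
>    - Set $T_j=\lceil n\sqrt{H\rho'}/B_j\rceil$ and $\beta_j=n\sqrt{\rho'/(8T_j)}$. Let $\nu^1$ be uniform on $\mathcal X$.
>    - For $t=1,\dots,T_j$, draw $h^t$ with density proportional to $\exp(\beta_j(\mu-\nu^t)(h))$ relative to $\pi_j$. Then set $\nu^{t+1}(x)\propto\nu^t(x)\exp(\sqrt{2H/T_j}\,h^t(x))$.
>    - Let $\nu_j$ be the average of $\nu^1,\dots,\nu^{T_j}$.
> 3. Output $n$ points of $\mathcal X$ whose empirical measure $\hat\nu$ minimizes $\sum_j\gamma_j\|\hat\nu-\nu_j\|_j$.

### 3.1 Privacy Analysis

**Theorem 2.** Algorithm 1 is $\rho$-zCDP.

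*Proof.* Replacing a record changes $\mu(h)$ by at most $2/n$. Each draw at scale $j$ is therefore $(4\beta_j/n)$-DP, and hence $(\rho'/T_j)$-zCDP. These parameters sum to $\rho$. The output is a function of the draws. ∎

### 3.2 Sample Complexity Analysis

**Theorem 3.** For every dataset $D$, Algorithm 1 satisfies
$$\mathbb E\,W(\mu_D,\hat\nu)\le C\ln^{3/2}(3n)\,\frac{d^{1/4}}{(n\sqrt\rho)^{1/2}}.$$

*Proof.* Rounding costs at most $1/n$. Since $\mu$ is a candidate in Step 3,
$$\sum_j\gamma_j\|\mu-\hat\nu\|_j\le2\sum_j\gamma_j\|\mu-\nu_j\|_j.$$
Lemmas 2 and 3 below then bound the expected error by $5/n+120(K+1)^{5/4}H^{1/4}(n\sqrt\rho)^{-1/2}$. ∎

**Lemma 2.** For probability measures $\mu,\nu$ on $\mathbb B^d$,
$$W(\mu,\nu)\le4\gamma_K+5\sum_{j=0}^K\gamma_j\|\mu-\nu\|_j.$$

*Proof.* Fix $\theta$ and $\ell$. We may assume that $\ell(0)=0$ and that $\ell$ is constant on either side of $[-1,1]$.

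There is $\ell_j\in\mathcal L_j$ with $\|\ell-\ell_j\|_\infty\le\gamma_j$. Indeed, moving outward from $0$, one of the two slopes always keeps the error at the next grid point at most $\gamma_j$. The error is monotone within each cell, so the bound holds everywhere.

Put $\ell_{-1}=0$ and $a_j(x)=\mathbb E\,\ell_j(\langle\theta+\gamma_jG,x\rangle)$. Then $a_{-1}=0$ and $|a_K(x)-\ell(\langle\theta,x\rangle)|\le2\gamma_K$.

Let $Q_j$ draw $g\sim\mathcal N(\theta,\gamma_j^2I)$ and use the positive sign and the pair $(\ell_j,\ell_{j-1})$. Because $\gamma_j^2+3\gamma_j^2=\gamma_{j-1}^2$,
$$a_j-a_{j-1}=5\gamma_j\,\mathbb E_{h\sim Q_j}h.$$
Moreover, $\mathrm{KL}(Q_j\|\pi_j)\le1/(2\gamma_j^2)+(3/\gamma_j+1)\ln2\le B_j$. Sum over $j$ and integrate against $\mu-\nu$. ∎

**Lemma 3.** For each $j$, $\ \gamma_j\,\mathbb E\|\mu-\nu_j\|_j\le12\big(\sqrt H/(n\sqrt{\rho'})\big)^{1/2}$.

*Proof.* The Gibbs variational principle states that
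$$\Psi(\nu):=\frac1{\beta_j}\ln\mathbb E_{\pi_j}e^{\beta_j(\mu-\nu)(h)}=\max_Q\Big[\mathbb E_Q(\mu-\nu)(h)-\frac{\mathrm{KL}(Q\|\pi_j)}{\beta_j}\Big].$$
For $\nu=\nu^t$, the maximizer is the law of $h^t$. Hence the conditional mean of $(\mu-\nu^t)(h^t)$ is at least $\Psi(\nu^t)$.

The regret bound for exponential weights [24] gives $\sum_t(\mu-\nu^t)(h^t)\le\sqrt{2HT_j}$ for every sequence of functions bounded by $1$. Since $\Psi$ is convex, $\mathbb E\Psi(\nu_j)\le\sqrt{2H/T_j}$. The variational principle and the sign symmetry of $\pi_j$ now give
$$\mathbb E\|\mu-\nu_j\|_j\le\sqrt{2H/T_j}+B_j/\beta_j.$$
If $n\sqrt{H\rho'}\ge B_j$, the right side is at most $6\big(B_j\sqrt H/(n\sqrt{\rho'})\big)^{1/2}$. Otherwise that expression exceeds the trivial bound $2$. Finally, $\gamma_j\sqrt{B_j}=2$. ∎

**Corollary 1.** Let every agent broadcast the output $\hat\nu_i$ of Algorithm 1, and let $\hat F$ be the objective on the synthetic data. The protocol is $\rho$-zCDP. Simultaneously for all 1-Lipschitz losses and all regularizers $R$, any point that minimizes $\hat F+R$ over $\mathbb B^d$ to within $\alpha$ minimizes $F+R$ to within
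$$\alpha+\frac2N\sum_iW(\mu_{D_i},\hat\nu_i).$$

*Proof.* A record affects only its owner's broadcast, and $\sup_\theta|F-\hat F|\le N^{-1}\sum_iW(\mu_{D_i},\hat\nu_i)$. ∎

**Remark 1.** Error $\alpha$ needs $n=\tilde O(\sqrt d/(\epsilon\alpha^2))$ records per agent. Inexact solves, further ADMM iterations, and tuning of the loss or regularizer are all post-processing.

## 4 Improved Learning in High Dimension

When $d>(n\epsilon)^{2/3}$, learning one loss can be easier than releasing all of them. We solve the non-convex problem in dimension $p$. We then recover a classifier in $\mathbb B^d$ by fitting the low-dimensional predictions, which is a convex problem. Below, $\operatorname{avg}$ denotes the average over all $Nn$ records.

> **Algorithm 2: Project, release and lift**
>
> 1. One agent posts $\Phi\in\mathbb R^{p\times d}$ with independent $\mathcal N(0,1/p)$ entries. Let $\tilde x$ be the projection of $\Phi x$ onto $\mathbb B^p$.
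> 2. Each agent runs Algorithm 1 on its points $\tilde x$ with budget $\rho/2$ and posts the result. Let $\hat u\in\mathbb B^p$ minimize the synthetic objective.
> 3. Starting at $0$, run $p$ projected subgradient steps on $J(\theta)=\operatorname{avg}|\langle\theta,x\rangle-\langle\hat u,\tilde x\rangle|$ over $\mathbb B^d$. At each step, every agent posts its local average subgradient plus $\mathcal N(0,\frac{4p}{n^2\rho}I_d)$, and these messages are averaged.
> 4. Output the average iterate $\hat\theta$.

### 4.1 Privacy and Utility Analysis

**Theorem 4.** Algorithm 2 is $\rho$-zCDP. With the usual constant step size, its expected excess risk is at most
$$C\Big(\ln^{3/2}(3n)\frac{p^{1/4}}{(n\sqrt\rho)^{1/2}}+\frac1{\sqrt p}+\frac{\sqrt d}{n\sqrt{N\rho}}\Big).$$

For $p=\lfloor(n\epsilon)^{2/3}\rfloor$, the middle term is $O(p^{1/4}/\sqrt{n\epsilon})$.

*Proof.* A local subgradient has sensitivity $2/n$, so Step 3 costs $\rho/2$. Privacy follows from Theorem 2.

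Let $\tilde F(u)=\operatorname{avg}\ell(\langle u,\tilde x\rangle)$. Since $\ell$ is 1-Lipschitz,
$$F(\hat\theta)\le\tilde F(\hat u)+J(\hat\theta).$$

*The first term.* Let $\theta^*$ minimize $F$, and let $u^*$ be the projection of $\Phi\theta^*$ onto $\mathbb B^p$. Each of
$$\|\Phi x-\tilde x\|,\qquad\|\Phi\theta^*-u^*\|,\qquad\langle\Phi\theta^*,\Phi x\rangle-\langle\theta^*,x\rangle$$
has second moment at most $2/p$. Hence $\mathbb E\tilde F(u^*)\le F(\theta^*)+C/\sqrt p$. Corollary 1 and Theorem 3, applied in dimension $p$, bound $\mathbb E[\tilde F(\hat u)-\tilde F(u^*)]$.

*The second term.* Let $Z=\{\operatorname{avg}(b_xx):b_x\in[-1,1]\}$. By the minimax theorem,
$$\min_{\theta\in\mathbb B^d}\operatorname{avg}|\langle\hat u,\Phi x\rangle-\langle\theta,x\rangle|=\max_{w\in Z}\big(\langle\hat u,\Phi w\rangle-\|w\|\big)\le\max_{w\in Z}\big(\|\Phi w\|-\|w\|\big).$$
The matrix deviation inequality [25, Theorem 9.1.1] states that
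$$\mathbb E\sup_{w\in Z}\big|\|\Phi w\|-\|w\|\big|\le\frac C{\sqrt p}\,\mathbb E\sup_{w\in Z}|\langle G,w\rangle|.$$
The last expectation equals $\mathbb E\operatorname{avg}|\langle G,x\rangle|\le1$. Thus $\mathbb E\min J\le C/\sqrt p$.

The averaged noisy subgradients are unbiased and have second moment at most $1+4pd/(Nn^2\rho)$. The standard stochastic subgradient bound gives
$$\mathbb E[J(\hat\theta)-\min J]\le p^{-1/2}+2\sqrt d/(n\sqrt{N\rho}).$$
Adding the bounds proves the theorem. ∎

## 5 Lower Bounds

Assumption (A) is in force throughout this section.

### 5.1 The Cost of Non-Convexity

**Theorem 5.** There is a 1-Lipschitz loss for which every $(\epsilon,\delta)$-DP protocol has, on some input, expected excess risk at least
$$c\,\Lambda^{-3}\,p^{1/4}/\sqrt{n\epsilon}.$$
If $N\ge C\Lambda^8$, the same holds for the ramp loss $\min\{1,\max\{0,1-t\}\}$, with $\Lambda^{-5}$ in place of $\Lambda^{-3}$.

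We plant a direction that is too weak for any one agent to identify, but strong enough to change the optimum for two agents together. Privacy prevents the agents from combining their evidence.

**Parameters.** Fix a large absolute constant $C_0$, and take $C_*$ large in terms of $C_0$. Set
$$\omega=C_0\Lambda^2,\qquad\sigma=\frac1{10\omega},\qquad a=\sqrt{1-\sigma^2},\qquad s=\Big\lfloor\frac{\sigma\sqrt p}{3\epsilon}\Big\rfloor,\qquad k=\Big\lfloor\frac ns\Big\rfloor,$$
$$\vartheta=\sqrt{\frac{p\ln\omega}k},\qquad\eta=1.68\,\vartheta,\qquad\kappa=\frac{ks}n.$$
By (A), we have $1\le s\le n$ and $\kappa\ge1/2$. Since $p^{3/2}\le n\epsilon$, also
$$15\,\omega p\le k\le60\,\omega n\epsilon/\sqrt p.\tag{2}$$
In particular, $\eta\le1/50$.

**Clusters.** A cluster with center $\xi\in\mathbb R^p$ consists of the $s$ vectors
$$z_r=a\xi+\sigma g_r,\qquad g_r\sim\mathcal N(0,I_p)\text{ independent}.$$
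Each agent receives $k$ clusters. A vector $z$ gives the record $z/(2\sqrt p)$, padded with zero coordinates. If $\|z\|>2\sqrt p$, it gives the record $0$ instead. The remaining $n-ks$ records are $0$.

**Null and planted data.** Let $\varphi$ be the standard Gaussian density. In the null model, all centers are independent with density $\varphi$. In the planted model, first draw $u$ uniformly from the shell $\omega/2\le\|u\|\le\omega$. Given $u$, all centers are independent with density $(1+\eta h_u)\varphi$, where
$$h_u(\xi)=\sin\langle u,\xi\rangle\qquad\text{or}\qquad h_u(\xi)=e^{-\|u\|^2/2}-\cos\langle u,\xi\rangle.\tag{3}$$
Under $\varphi$, both choices have mean $0$ and second moment at most $1/2$. Both satisfy $|\eta h_u|\le0.021$. In either model, the probability that any vector has $\|z\|>2\sqrt p$ is at most $2Nne^{-p/2}\le0.01$.

**Lemma 4.** For either choice in (3) and every $(2\epsilon,\delta)$-DP protocol, the null and planted laws of the transcript are within total variation distance $0.1$.

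Section 5.2 proves this lemma.

*Proof of Theorem 5.*

**Step 1: from learning to testing.** Suppose there are numbers $F_0$ and $\Delta\ge900/(n\epsilon)$ such that
$$\Pr_{\rm null}[\min F\ge F_0]\ge0.98,\qquad\Pr_{\rm planted}[\min F\le F_0-\Delta]\ge0.98.\tag{4}$$
Suppose also that a protocol has expected excess risk at most $\Delta/30$ on every input.

After it ends, let each agent post $F_i(\hat\theta)$ plus Laplace noise of scale $2/(n\epsilon)$, rounded to a multiple of $1/n$. The extended protocol is $(2\epsilon,\delta)$-DP. The average of the posted values estimates $F(\hat\theta)$ with expected absolute error at most $3/(n\epsilon)\le\Delta/300$.

By Markov's inequality, this average is below $F_0-\Delta/3$ with probability at least $0.87$ on planted data and at most $0.03$ on null data. This contradicts Lemma 4. It remains to establish (4).

**Step 2: a sinusoidal loss, for all $N\ge2$.** Use the sine in (3). Let $\ell(t)=-\sin(\Omega t)/\Omega$ with $\Omega=4\omega\sqrt p$. When no vector is replaced by $0$,
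$$\min F=-\frac\kappa\Omega\sup_{\|v\|\le2\omega}X(v),\qquad X(v)=\frac1{Nks}\sum_z\sin\langle v,z\rangle.$$
In the planted model,
$$\mathbb E[X(u/a)\mid u]=\frac\eta2\,e^{-\sigma^2\|u\|^2/(2a^2)}\big(1-e^{-2\|u\|^2}\big)\ge0.83\,\vartheta.$$

In the null model, each $z$ is standard Gaussian. Symmetry and $\mathbb E\sin^2\langle v,z\rangle\le1/2$ give
$$\mathbb Ee^{\lambda\sin\langle v,z\rangle}\le\frac{1+\cosh\lambda}2\le e^{\lambda^2/4},$$
$$\mathbb Ee^{\lambda(\sin\langle v,z\rangle-\sin\langle v',z\rangle)}\le\mathbb E\cosh(\lambda\langle v-v',z\rangle)=e^{\lambda^2\|v-v'\|^2/2}.$$
By Jensen's inequality, these bounds also hold for cluster averages. There are $m=Nk\ge2k$ independent clusters. Hence $X(v)$ is sub-Gaussian with variance proxy $1/(2m)$, and $X(v)-X(v')$ with variance proxy $\|v-v'\|^2/m$.

For $0<r<1$ and $j\ge0$, take an $r2^{-j}$-net of the ball of radius $2\omega$ with at most $(6\omega2^j/r)^p$ points. Link each point of a net to a nearest point of the preceding net. The sub-Gaussian maximal inequality gives
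$$\mathbb E\sup X\le\sqrt{\frac{p\ln(6\omega/r)}m}+\sum_{j\ge0}\frac r{2^j}\sqrt{\frac{2p\ln(6\omega2^{j+1}/r)}m}\le(1+Cr)\sqrt{\frac{p\ln(6\omega/r)}{2k}}.$$
Choose $r$ small and then $C_0$ large. Since $1/\sqrt2<0.71$, the right side is at most $0.73\,\vartheta$.

Changing one cluster changes $X$ uniformly by at most $2/m$. By the Efron–Stein inequality, the null supremum has variance at most $1/k=\vartheta^2/(p\ln\omega)$. The same holds for the planted value $X(u/a)$ given $u$. Each is therefore within $0.01\,\vartheta$ of its mean with probability at least $0.99$.

Thus (4) holds with $F_0=-0.74\,\kappa\vartheta/\Omega$ and $\Delta=0.08\,\kappa\vartheta/\Omega$. By (2),
$$\Delta\ge c\,\omega^{-3/2}p^{1/4}/\sqrt{n\epsilon}.$$

**Step 3: the ramp loss.** On $[-1,1]$ the ramp loss equals $1-t_+$. When no vector is replaced by $0$,
$$\min F=1-\frac\kappa{2\sqrt p}\sup_{\theta\in\mathbb B^p}Y(\theta),\qquad Y(\theta)=\frac1{Nks}\sum_z\langle\theta,z\rangle_+.$$
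In the null model, $\mathbb EY(\theta)\le(2\pi)^{-1/2}$. Apply Jensen's inequality over positions within the clusters, followed by symmetrization and contraction. This gives
$$\mathbb E\sup_\theta\,(Y-\mathbb EY)\le2\sqrt{p/m}\le2\vartheta/\sqrt N.$$
The supremum is nonnegative, so Markov's inequality applies to it.

For the planted model, use the cosine in (3) and put $\theta=u/\|u\|$. Under the null law, $\xi$ given $z$ is $\mathcal N(az,\sigma^2I)$. Since $h_u$ is even, with $G\sim\mathcal N(0,1)$ and $b=a\|u\|$ we obtain
$$\mathbb E[Y(\theta)\mid u]-\frac1{\sqrt{2\pi}}=\frac\eta2\Big(e^{-\|u\|^2/2}\,\mathbb E|G|-e^{-\sigma^2\|u\|^2/2}\,\mathbb E\big[|G|\cos(bG)\big]\Big).$$
Two integrations by parts give $\mathbb E[|G|\cos(bG)]=-(\sqrt{2/\pi}+o(1))/b^2$ as $b\to\infty$. The displayed gain is therefore at least $\eta/(5\omega^2)$. Also, $Y(\theta)$ has conditional variance at most $2/m$.

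When $N\ge C\omega^4$, the fluctuations in both models are a small fraction of this gain with probability at least $0.99$. Hence (4) holds with
$$\Delta\ge c\,\vartheta/(\omega^2\sqrt p)\ge c\,\omega^{-5/2}p^{1/4}/\sqrt{n\epsilon}.$$
In both Steps 2 and 3, (A) ensures that $\Delta\ge900/(n\epsilon)$. ∎

### 5.2 Analysis of a Private Transcript

We first bound how far a transcript can move the mean of one Gaussian record. This is a form of the fingerprinting, or score, argument [22, 26].

**Lemma 5.** In a $(2\epsilon,\delta)$-DP protocol, suppose one record is a fixed function of a standard Gaussian vector $g$ of dimension at most $d$, and all other records are independent of $g$. Then $V=\mathbb E[g\mid\Pi]$ satisfies
$$\mathbb E(\|V\|-3\epsilon)_+\le2\delta\sqrt d,\qquad\mathbb E\|V\|^2\le16\epsilon^2.$$

*Proof.* Let $S=\{\|V\|>3\epsilon\}$. Let $e(\Pi)=V/\|V\|$ on $S$, and $e(\Pi)=0$ otherwise. Let $\Pi'$ be a copy of $\Pi$ independent of $g$.

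For fixed $g$, the laws of $\Pi$ and $\Pi'$ satisfy the DP inequality in both directions. Apply it to the positive and negative parts of $\langle e(\cdot),g\rangle$, which lie in $[0,\|g\|]$. Averaging over $g$ gives
$$\mathbb E[\|V\|\mathbf 1_S]=\mathbb E\langle e(\Pi),g\rangle\le\frac{e^{2\epsilon}-e^{-2\epsilon}}{\sqrt{2\pi}}\Pr[S]+2\delta\sqrt d\le3\epsilon\Pr[S]+2\delta\sqrt d.$$
This proves the first claim. For $U=(\|V\|-3\epsilon)_+$, Hölder's inequality and (A) give
$$\mathbb EU^2\le(\mathbb EU)^{2/3}(\mathbb E\|g\|^4)^{1/3}\le3\delta^{2/3}d\le\epsilon^2.$$
The second claim follows from $\|V\|\le3\epsilon+U$. ∎

Write $P(o\mid\xi)$ for the probability of transcript $o$ given a cluster's center. Differentiating the Gaussian density of the cluster gives
$$\nabla_\xi\ln P(o\mid\xi)=\frac a\sigma\sum_{r=1}^s\mathbb E[g_r\mid\Pi=o,\xi].\tag{5}$$
Applying group privacy to a cluster would multiply $\delta$ by an exponential in $s\epsilon$. The next lemma avoids that loss.

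**Lemma 6.** In a $(2\epsilon,\delta)$-DP protocol, suppose one cluster has center $\xi\sim\varphi$ and is independent of all other records. Let $f_o$ be the density of $\xi$ given $\Pi=o$. Then
$$\mathbb E\int(f_\Pi-16^p)_+\,d\xi\le2^{1-p}+s\delta/\sigma.$$

*Proof.* We have $\nabla\ln f_o=\nabla_\xi\ln P(o\mid\xi)-\xi$ and $3s\epsilon/\sigma\le\sqrt p$. Apply Lemma 5 in dimension $p$, conditionally on $\xi$, to each term of (5). Its proof gives the error $2\delta\sqrt p$ in that dimension. Together with the Gaussian tail bound for $\|\xi\|$, this yields
$$\mathbb E\big(\|\nabla\ln f_\Pi(\xi)\|-4\sqrt p\big)_+\le\sqrt p\,\zeta,\qquad\zeta:=2s\delta/\sigma+e^{-2p}.\tag{6}$$

The Gagliardo–Nirenberg inequality states that $\|w\|_{p/(p-1)}\le(2\sqrt p)^{-1}\int\|\nabla w\|$ for $w\in W^{1,1}(\mathbb R^p)$. Apply it to $w=(f_o-\lambda)_+$. This function is Lipschitz and compactly supported, and it is positive on a set of volume at most $1/\lambda$. Hölder's inequality then gives
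$$\int(f_o-\lambda)_+\le\frac{\lambda^{-1/p}}{2\sqrt p}\int_{f_o>\lambda}f_o\,\|\nabla\ln f_o\|.$$
Put $M(\lambda)=\mathbb E\int(f_\Pi-\lambda)_+$. Using (6) and $f\mathbf 1_{f>\lambda}\le2(f-\lambda/2)_+$, we obtain
$$M(\lambda)\le\lambda^{-1/p}\big(4M(\lambda/2)+\zeta/2\big).$$
For $\lambda\ge8^p$, this is at most $M(\lambda/2)/2+\zeta/16$. Start from $M(8^p)\le1$ and double $\lambda$ a total of $p$ times. The result is $M(16^p)\le2^{-p}+\zeta/8$. ∎

A bounded density has a small Fourier transform at almost every frequency of our shell. The proof uses the sharp Hausdorff–Young inequality, in the manner of known bounds on densities of sums [27].

**Lemma 7.** Let $0\le f\le16^p$ with $\int f\le1$, and put $\hat f(u)=\int e^{i\langle u,\xi\rangle}f(\xi)\,d\xi$. For $u$ uniform on the shell,
$$\Pr\big[|\hat f(u)|>e^{-\Lambda}\big]\le\big(500\sqrt\Lambda/\omega\big)^p.$$

*Proof.* For $q\ge2$ with conjugate exponent $q'$, Beckner's inequality [28] reads
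$$\|\hat f\|_q\le(2\pi)^{p/q}\big(q'^{\,1/q'}/q^{1/q}\big)^{p/2}\|f\|_{q'}.$$
Since $\|f\|_{q'}^q\le16^p$ and $q'^{\,q/q'}\le e$, it follows that $\int|\hat f|^q\le(32\pi)^p(e/q)^{p/2}$.

The ball of radius $\omega$ contains a cube of side $2\omega/\sqrt p$, so the shell has volume at least $(\omega/\sqrt p)^p$. Take $q=p/\Lambda\ge2$ and apply Markov's inequality. The probability is at most $(32\pi e^{3/2}\sqrt\Lambda/\omega)^p$. ∎

*Proof of Lemma 4.*

**Reduction to one agent.** Fix $u$. Let $P_0$ be the null law of the transcript, $P_u$ the planted law, and $P_u^{(i)}$ the law when only agent $i$ has planted data. On the support of $P_0$, put $L_i=P_u^{(i)}/P_0$. By (1), $P_u/P_0=\prod_iL_i$. Therefore
$$\mathrm{TV}(P_0,P_u)=\mathbb E_0\Big(1-\prod_iL_i\Big)_+\le\sum_i\mathbb E_0(1-L_i)_+=\sum_i\mathrm{TV}(P_0,P_u^{(i)}).\tag{7}$$

**Planting one cluster at a time.** Keep the other agents null and plant agent $i$'s centers in order. Consider the experiment in which $\xi_1,\dots,\xi_{j-1}$ are planted and the rest are null.

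Given $\xi_{<j}$, the pair $(\xi_j,\Pi)$ is independent of $u$. Let $f$ be the density of $\xi_j$ given $(\xi_{<j},\Pi)$, and let $f^\circ=\min\{f,16^p\}$. Planting $\xi_j$ multiplies the conditional probability of the transcript by $1+\eta\int h_uf$. Averaged over $u$, the total variation change is thus at most
$$\mathbb E\Big|\int h_uf\Big|\le2e^{-\Lambda}+2^{1-p}+\frac{s\delta}\sigma+\Pr\big[|\widehat{f^\circ}(u)|>e^{-\Lambda}\big].\tag{8}$$
Here we used Lemma 6 conditionally on $\xi_{<j}$, and $e^{-\|u\|^2/2}\le e^{-\Lambda}$.

**The effect of earlier clusters.** Relative to null data with an independent $u$, this experiment has density
$$R=\prod_{l<j}\big(1+\eta h_u(\xi_l)\big).$$
For $t=1/50$ and $|y|\le0.021$, Taylor's theorem gives $(1+y)^{1+t}\le1+(1+t)y+0.525\,ty^2$. Consequently, in this experiment,
$$\mathbb ER^t\le\exp(0.2625\,tk\eta^2)\le\omega^{3tp/4}.$$
Thus $R\le e^{50p}\omega^{3p/4}$ except with probability $e^{-p}$.

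With null data, $f^\circ$ is independent of $u$, so Lemma 7 applies. Changing measure bounds the last probability in (8) by
$$e^{-p}+\big(500e^{50}\sqrt\Lambda\,\omega^{-1/4}\big)^p\le2e^{-p},$$
provided $C_0$ is large.

Summing (8) over the $Nk$ clusters and using (7), the total distance is at most
$$2/d+4Nn2^{-p}+10\,\omega Nn\delta\le0.1.\qquad∎$$

### 5.3 The High-Dimensional Terms

The remaining term of $\mathcal E$ is the known cost for convex losses [4]. We include a proof for our unrestricted protocol model. This term exceeds $p^{1/4}/\sqrt{n\epsilon}$ only if $d\ge c(n\epsilon)^{4/3}$. Under (A), it therefore suffices to treat $d\ge256n\epsilon^2$.

**Theorem 6.** If $d\ge256n\epsilon^2$, then $\mathcal E\ge c\min\{1,\sqrt d/(n\epsilon\sqrt N)\}$.

*Proof.* Take $\ell(t)=-t$ and $v=\min\{1,d/(256Nn^2\epsilon^2)\}$, so that $v\ge1/(Nn)$. Draw $\xi\sim\mathcal N(0,(v-\frac1{Nn})I_d)$. Draw all $Nn$ vectors as $z=\xi+g$, with independent standard Gaussian $g$. The records are $z/(4\sqrt d)$, replaced by $0$ when outside the ball. The mean $\bar z$ of the vectors has law $\mathcal N(0,vI_d)$.

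Let $V_i$ be the conditional mean of agent $i$'s average noise given $(\Pi,\xi)$. Lemma 5 gives $\mathbb E\|V_i\|^2\le16\epsilon^2$. By (1), the agents' noises remain independent given $(\Pi,\xi)$. For $i\ne j$, $\mathbb E\langle V_i,V_j\rangle$ therefore equals the expected inner product of the two average noises, which is $0$. Hence
$$\mathbb E\langle\hat\theta,\bar z-\xi\rangle\le4\epsilon/\sqrt N.$$
Gaussian conditioning gives $\mathbb E[\bar z-\xi\mid\text{all }z]=\bar z/(Nnv)$. It follows that
$$\mathbb E\langle\hat\theta,\bar z\rangle\le4\epsilon n\sqrt N\,v\le\sqrt{vd}/4,$$
whereas $\mathbb E\|\bar z\|\ge3\sqrt{vd}/4$.

A replacement occurs with probability at most $Nne^{-d}$. By Cauchy–Schwarz, this event contributes at most $\sqrt{vd}/4$ to $\mathbb E[\|\bar z\|-\langle\hat\theta,\bar z\rangle]$. The expected excess risk is thus at least $\sqrt v/16$. ∎

**Theorem 7.** $\mathcal R\ge c\,\Lambda^{-3}\min\{1,d^{1/4}/\sqrt{n\epsilon}\}$.

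*Proof.* Fix a small absolute constant $c_1$, and then $c_2$ small in terms of $c_1$.

If $n\epsilon\ge c_2d^{3/2}$, then $p\ge cd$. By the argument of Corollary 1, a release with error $\alpha$ gives a protocol with excess risk at most $2\alpha$. Theorem 5 then proves the claim.

Otherwise, use null clusters in dimension $d$, with the new parameters
$$\sigma=1/128,\qquad s=\min\{n,\lfloor c_1\sqrt d/\epsilon\rfloor\},\qquad k=\lfloor n/s\rfloor\le d/1024.$$
Define $a$ and $\kappa$ as before. Let $\Xi\in\mathbb R^{d\times k}$ be the matrix of centers, and put $\psi_\Xi(\theta)=k^{-1}\sum_j|\langle\theta,\xi_j\rangle|$. Call $\Xi$ *regular* if its singular values lie in $[\sqrt d/2,2\sqrt d]$.

**An accurate release approximates $\psi_\Xi$.** With probability at least $0.9$, three events hold: $\Xi$ is regular, no vector is replaced by $0$, and the $d\times ks$ matrix of the vectors $g_r$ has norm at most $2(\sqrt d+\sqrt{ks})$. Suppose also that $W(\mu_D,\hat\nu)\le1/(128\sqrt k)$. Then
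$$\hat\psi(\theta)=\frac{2\sqrt d}{\kappa a}\int|\langle\theta,x\rangle|\,d\hat\nu(x)$$
is within $\frac18\sqrt{d/k}$ of $\psi_\Xi$ on $\mathbb B^d$. Indeed, the release error and the noise within the clusters each contribute at most $\frac1{16}\sqrt{d/k}$.

**Few matrices fit one function.** For a fixed $\hat\psi$, let $\mathcal A$ be the set of regular matrices that satisfy this approximation. Fix $\Xi\in\mathcal A$, and let $P$ project onto its column space.

For $\Xi'\in\mathcal A$, averaging over signs gives $b\in\{\pm1\}^k$ with $\|P\Xi'b\|\le\|P\Xi'\|_F$. Put $\theta=\Xi'b/\|\Xi'b\|$. Then
$$\psi_{\Xi'}(\theta)\ge\frac{\|\Xi'b\|}k\ge\frac12\sqrt{\frac dk},\qquad\psi_\Xi(\theta)\le2\sqrt{\frac dk}\,\|P\theta\|.$$
These values differ by at most $\frac14\sqrt{d/k}$. Hence $\|P\theta\|\ge1/8$, and so $\|P\Xi'\|_F\ge\sqrt{kd}/16$.

For a Gaussian matrix $\Xi'$, we have $\mathbb E\|P\Xi'\|_F\le k\le\sqrt{kd}/32$. By Gaussian concentration, $\mathcal A$ has Gaussian measure at most $e^{-kd/2048}$.

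**The release carries too little information.** The Gaussian logarithmic Sobolev inequality [29] states that $\mathrm{KL}(f\|\varphi)\le\frac12\mathbb E_f\|\nabla\ln(f/\varphi)\|^2$. Apply it to each posterior of $\Xi$. By (5) and Lemma 5,
$$I(\Xi;\Pi)\le8k(s\epsilon/\sigma)^2\le Cc_1^2kd.$$
Fano's inequality now gives
$$\Pr[\Xi\in\mathcal A]\le\frac{I(\Xi;\Pi)+\ln2}{kd/2048}\le\frac14.$$
Therefore $W(\mu_D,\hat\nu)>1/(128\sqrt k)$ with probability at least $1/2$. Finally, $1/\sqrt k\ge\sqrt{s/n}\ge c\min\{1,d^{1/4}/\sqrt{n\epsilon}\}$. ∎

**Remark 2.** When $d$ is polylogarithmic, a curator achieves excess risk $\tilde O(1/(Nn\epsilon))$ for every Lipschitz loss. Without a curator, convex losses cost $\tilde O(1/(\sqrt N\,n\epsilon))$, while non-convex losses cost $\tilde\Theta(1/\sqrt{n\epsilon})$. The slow rate appears only when non-convexity and the absence of a curator occur together.

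## 6 Conclusions

We have determined, up to logarithmic factors, the minimax error of privately releasing all Lipschitz margin losses and the minimax excess risk of minimizing one of them across several agents. When $n\epsilon\ge d^{3/2}$, one synthetic dataset per agent attains the best worst-case accuracy of any private protocol. Its privacy does not depend on the loss, the solver or the number of iterations.

Our lower bounds use worst-case datasets with clustered records, and an unbounded adversary who sees every message. Independent records from one common distribution, or secure computation, may permit better rates. Other questions left by this work are the rates under pure DP, the losses for which the release can be computed efficiently, and the extension to multi-layer models.
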